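\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\opt}{\operatorname{opt}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\cP}{\mathcal{P}}

\title{On the Strength of Shrinking for Cycle Problems:\\ Local Cuts in Minor-Free Support Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the support graph of a fractional solution of a cycle problem with a depot can be shrunk if a small loss is accepted. We measure the infeasibility of a solution by the factor by which its edge values must be multiplied so that they support a convex combination of closed walks covering its vertex values. We prove that if the support graph has no $K_r$ minor and its vertex values are at least $\beta>0$, then it can be shrunk to $k$ vertices while this factor is divided by at most $1+\varepsilon$. The number $k$ depends only on $r$, $\varepsilon$ and $\beta$. When these parameters are fixed and the factor exceeds $1+\varepsilon$, an infeasible shrunk graph of constant size can be found in polynomial time.

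It follows that local cuts of constant size bound the Travelling Salesperson Problem within a factor $1+\varepsilon$ in minor-free metrics and in the Euclidean plane. For tours with penalties in planar metrics and in the Euclidean plane, the valid inequalities with a constant number of vertex variables give the same guarantee, with no condition on the vertex values. Examples show that $k$ must depend on each of $r$, $\varepsilon$ and $\beta$. Our values of $k$ are far too large for practical use.
\end{abstract}

\section{Introduction}

Branch-and-Cut codes for the Travelling Salesperson Problem (TSP) look for many of their cutting planes in a shrunk copy of the support graph. \citet{PR90} gave shrinking rules that are safe: a point outside the TSP polytope stays outside it. \citet{KML21} extended these rules to cycle problems, such as the Orienteering Problem, in which a solution need not visit every vertex. In their experiments, the rules that are safe for all valid inequalities leave on average between $28\%$ and $40\%$ of the vertices. They also report that the support graphs are usually planar, and they propose the study of shrinking for inequalities other than the Subcycle Elimination Constraints (SECs).

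Much more aggressive shrinking is used for the TSP, without a guarantee. The local cuts of \citet{ABCC01} are found by shrinking the support graph to a few dozen vertices and separating the result from the graphical TSP polyhedron. The small instance relaxations of \citet{RW04} use at most ten vertices. \citet{Carr04} showed that the inequalities lifted from a constant number of vertices belong to a class that can be separated in polynomial time. This raises the question of how much is lost when a graph of arbitrary size is shrunk to constant size.

Earlier work on the strength of TSP inequalities concerns other families, and mostly shows their limits. \citet{Goemans95} bounded the improvement that classical families can give over the SECs. \citet{Cheung05} showed that the integrality ratio stays at least $4/3$ after a sublinear number of Lov\'asz--Schrijver rounds. \citet{PS20} showed that combs with boundedly many vertices leave a constant gap on random Euclidean instances. Approximation schemes exist for Euclidean, planar and minor-free instances, see \citet{Arora98}, \citet{RS98}, \citet{Klein08} and \citet{DHK11}, but they use dynamic programming and do not identify a sufficient family of cuts. We know of no earlier guarantee for local cuts on these classes that is independent of the number of vertices and tends to $1$ as the shrunk graphs grow.

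This work has three aims. The first is to prove that shrinking to constant size is nearly safe when the support graph excludes a fixed minor and its vertex values are bounded away from zero (Theorem~\ref{thm:main}), and that a suitable shrinking can be found in polynomial time (Theorem~\ref{thm:alg}). Hence local cuts of constant size have integrality ratio at most $1+\varepsilon$ for the TSP in minor-free metrics and in the Euclidean plane (Corollary~\ref{cor:tsp}). The second is to handle small vertex values in planar graphs. With a larger family of cuts, still separable in polynomial time, we obtain the ratio $1+\varepsilon$ for tours with penalties (Corollary~\ref{cor:pc}). The third is to show that none of the hypotheses of Theorem~\ref{thm:main} can be dropped (Theorem~\ref{thm:lower}).

The outer structure of the proof, a light spanner followed by the contraction of a light set of edges, is taken from the approximation schemes above. They stop at bounded treewidth. We contract further, until every bond is small, and then show that the infeasibility of a graph with small bonds can be concentrated on a bounded number of edges.

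Section~\ref{sec:poly} introduces the polyhedra. Section~\ref{sec:bonds} treats graphs with small bonds, and Section~\ref{sec:minor} reduces minor-free graphs to that case. Section~\ref{sec:main} contains the main results, and Section~\ref{sec:planar} the extension for planar graphs. The lower bounds are discussed in Section~\ref{sec:disc}.

\section{The Cycle Polytope and the Closed Walk Polyhedron}\label{sec:poly}

Let $G=(V,E)$ be an undirected graph with a depot $d\in V$. Parallel edges are allowed, and loops are discarded. For $Q\subset V$, the set of edges with exactly one end in $Q$ is $\delta(Q)$. A \emph{bond} is a minimal nonempty set of this form. We write $x(F)=\sum_{e\in F}x_e$, and for a scalar $\eta$ we write $x+\eta$ for the vector with entries $x_e+\eta$. A \emph{point} is a pair $(y,x)\in[0,1]^V\times\mathbb{R}_+^E$. The cycle polytope $P^G_C$ is the convex hull of the vertex and edge incidence vectors of the cycles of $G$.

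Shrinking turns cycles into closed walks, so we use the graphical relaxation, as local cuts do. A \emph{walk} is a vector $\tau\in\mathbb{Z}_+^E$ with even degrees whose support, together with $d$, is connected. It visits the set $V(\tau)$ formed by $d$ and the ends of its edges. The zero vector is a walk. An entry larger than $2$ can be reduced by $2$ without changing $V(\tau)$. Define the polyhedron
\begin{equation*}
W^G:=\{(y,x)\in\mathbb{R}^V\times\mathbb{R}^E:\ \text{some random walk $\tau$ has } \mathbb{E}[\tau]\le x \text{ and } \Pr[v\in V(\tau)]\ge y_v\ \ \forall v\in V\}.
\end{equation*}
Here a random walk means a probability distribution on finitely many walks. For $y=1$ we obtain the graphical TSP polyhedron of \citet{CFN85}. For lengths $c\in\mathbb{R}^E_+$ and penalties $p\in\mathbb{R}^V_+$, let
\begin{equation*}
\opt(c,p):=\min_{\tau}\big\{c\cdot\tau+p(V-V(\tau))\big\},\qquad \val(c,p):=c\cdot x+p\cdot(1-y).
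\end{equation*}
By the separating hyperplane theorem,
\begin{equation}\label{eq:dual}
(y,x)\in W^G\quad\Longleftrightarrow\quad \opt(c,p)\le\val(c,p)\ \text{ for all } c,p\ge0 .
\end{equation}
By continuity, it is enough to consider $c>0$. We measure infeasibility by
\begin{equation*}
\rho(y,x):=\inf\{\rho\ge 0:\ (y,\rho x)\in W^G\}.
\end{equation*}
Every inequality valid for $W^G$ is valid for the cycles through $d$. Under a mild condition, nothing is lost by using $W^G$ in place of $P^G_C$.

\begin{lemma}\label{lem:cycle}
Suppose that $x(\delta(v))=2y_v$ for all $v$, and that $y_v=1$ for $d$ and at least two other vertices. Then $(y,x)\in P^G_C$ if and only if $(y,x)\in W^G$.
\end{lemma}
\begin{proof}
If $(y,x)\in P^G_C$, then every cycle in its convex combination contains $d$ and is a walk. Conversely, let $\tau$ certify that $(y,x)\in W^G$. It always visits at least three vertices, so
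$2y_v\le2\Pr[v\in V(\tau)]\le\mathbb{E}[\tau(\delta(v))]\le x(\delta(v))=2y_v$ for all $v$.
Equality holds throughout. Hence $\tau$ is always a cycle, and its marginals are $(y,x)$.
\end{proof}

For a partition $\cP$ of $V$, the shrunk graph $G[\cP]$ has one vertex for each class, and its depot is the class of $d$. The edges between different classes keep their values, and a class $S$ receives the value $\max_{v\in S}y_v$. This is the vertex value called $m[S]$ by \citet{KML21}. We denote the shrunk point by $(y,x)[\cP]$, and omit the superscript of $W$ when the graph is clear. Merging parallel edges and adding their values does not affect membership in $W$. The partition is a \emph{contraction} if each class induces a connected subgraph. For $F\subset E$, we write $G/F$ for the graph shrunk along the components of $(V,F)$. The bonds of $G/F$ are the bonds of $G$ that avoid $F$.

\begin{definition}
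Let $k\ge2$. For $U\subset V$, let $y^U$ agree with $y$ on $U$ and be zero elsewhere. A point $(y,x)$ belongs to
\begin{enumerate}[i)]
\item $L^G_k$ if $(y,x)[\cP]\in W$ for every partition $\cP$ with at most $k$ classes;
\item $C^G_k$ if $(y,x)[\cP]\in W$ for every contraction $\cP$ with at most $k$ classes;
\item $N^G_k$ if $(y^U,x)\in W^G$ for every $U\subset V$ with $|U|\le k$.
\end{enumerate}
\end{definition}

Thus $L_k$ is the closure of the local cuts of size $k$. For $y=1$, these are the zero node liftings of the inequalities of the graphical TSP polyhedra on at most $k$ vertices, see \citet{NR93}. The set $N_k$ is the closure of the valid inequalities for $W$ that contain at most $k$ vertex variables. Adding or deleting edges of value zero, or isolated vertices of value zero other than $d$, does not affect membership in $W$, $N_k$ or $L_k$.

To \emph{reroute} an edge is to remove its value and add that amount to every edge of a path between its ends.

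\begin{lemma}\label{lem:basic}
The following holds.
\begin{enumerate}[i)]
\item Every point of $W^G$ is in $N^G_k$, and $N^G_k\subset L^G_k\subset C^G_k$.
\item If $x'$ is obtained from $x$ by rerouting and $(y,x)[\cP]\in W$, then $(y,x')[\cP]\in W$. Hence rerouting preserves membership in $W$, $N_k$ and $L_k$.
\item By adding at most two copies of each edge of $F$, a walk of $G/F$ can be extended to a walk of $G$ that visits all the vertices of the visited classes.
\item If $(y,x)\in L^G_2$, $c\ge0$ and $\beta>0$, then some tree of length at most $c\cdot x/\beta$ contains $d$ and every $v$ with $y_v\ge\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
i) The image of a walk under shrinking is a walk. For $N_k\subset L_k$, let $U$ contain a vertex of largest value from each class. The other inclusions are immediate.

ii) Replace every traversal of a rerouted edge by the image of its path.

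iii) Take a spanning tree of $F$-edges in each visited class. The class has an even number of vertices of odd degree, so some subset of the tree has exactly these odd vertices. Use this subset once and the rest of the tree twice.

iv) Membership in $L_2$ gives the SECs $x(\delta(Q))\ge2y_v$ for $v\in Q$, $d\notin Q$. So $x/(2\beta)$ is feasible for the undirected cut relaxation of this Steiner tree problem, whose integrality ratio is at most $2$, see \citet{GW95}.
\end{proof}

The next lemma is the analogue for cycle problems of the result of \citet{Carr04}.

\begin{lemma}\label{lem:sep}
For fixed $k$, separation and linear optimization over $N^G_k$ take polynomial time. For a rational point outside $N^G_k$, we obtain $c,p\ge0$ with $\opt(c,p)>\val(c,p)$ and at most $k$ nonzero penalties.
\end{lemma}
\begin{proof}
If $p$ is supported on a set $U$ with $|U|\le k$, then $\opt(c,p)$ is found by enumerating the ordered subsets of $U$ and computing shortest paths. So we can optimize over the projection of $W^G$ on the variables $x$ and $y_v$, $v\in U$. By the equivalence of optimization and separation in \citet{GLS88}, we can separate over it. There are polynomially many sets $U$, and the same equivalence gives optimization over $N^G_k$.
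\end{proof}

\section{Shrinking Graphs with Small Bonds}\label{sec:bonds}

In this section we prove that $C_k$ is close to $W$ in graphs whose bonds have at most $b$ edges. \citet{KRT18} showed that connected graphs of this kind are well-quasi-ordered by contraction. We borrow the shape of their induction, which deletes a largest bond from each block, and replace the well-quasi-ordering by quantitative arguments. A \emph{block} is a connected graph with at least one edge and no cutvertex. The first lemma is their Lemma~3, and we recall its proof.

\begin{lemma}\label{lem:delete}
If $K$ is a largest bond of a block $B$, then every bond of $B-K$ has fewer than $|K|$ edges.
\end{lemma}
\begin{proof}
Let $S$ and $R$ be the sides of $K$. Let $K'$ be a bond of the subgraph induced by $S$, with sides $S_1$ and $S_2$, where $S_2$ is incident with $K$. If $S_1$ is also incident with $K$, then $\delta(S_1)$ is a bond of $B$ that properly contains $K'$. Otherwise, by Menger's theorem, $S_2$ contains two disjoint paths, each adjacent to both $S_1$ and $R$. Grow them into a partition of $S_2$ into two connected parts. Add $S_1$ to a part incident with at most half of $K'$, and add $R$ to a part incident with at most half of $K$. This gives a bond with more than $(|K|+|K'|)/2$ edges. In both cases $|K'|<|K|$.
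\end{proof}

Deleting a bond leaves long sequences of blocks, which we need to shorten.

\begin{definition}
A \emph{chain} consists of edge-disjoint connected subgraphs $B_1,\dots,B_q$, the \emph{links}, and distinct vertices $v_0,\dots,v_q$, the \emph{joints}, such that:
\begin{enumerate}[i)]
\item $B_i$ contains $v_{i-1}$ and $v_i$, and no other vertex of $B_i$ is incident with an edge outside $B_i$;
\item for $0<i<q$, all the edges at $v_i$ belong to $B_i$ or $B_{i+1}$;
\item the depot is not an \emph{inner vertex}, that is, a vertex of a link other than $v_0$ and $v_q$.
\end{enumerate}
Let $O_i$ be the set of inner vertices of $B_i$ other than $v_{i-1}$. The \emph{weight} of $B_i$ is $\omega_i:=c(E(B_i))+p(O_i)$. To \emph{scale} $B_i$ by $\lambda\ge 0$ is to multiply $c$ on $E(B_i)$ and $p$ on $O_i$ by $\lambda$.
\end{definition}

\begin{lemma}\label{lem:chain}
Fix a point $(y,x)$, vectors $c,p\ge0$, a chain of total weight $\Omega$, and $0<\theta\le1$. The links can be scaled by numbers $\lambda_i\ge0$, at most $15/\theta$ of which are nonzero, so that the chain keeps its total weight and the new vectors $c',p'$ satisfy
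\begin{equation*}
\val(c',p')=\val(c,p),\qquad \opt(c',p')\ge\opt(c,p)-4\theta\Omega .
\end{equation*}
\end{lemma}
\begin{proof}
Let $\ell_i$ be the contribution of $E(B_i)$ and $O_i$ to $\val(c,p)$. For $j\in\{0,1\}$, let $\alpha^j_i$ be the minimum of $c\cdot\sigma+p(O_i-V(\sigma))$ over the vectors $\sigma\in\mathbb{Z}_+^{E(B_i)}$ with the following properties: the support of $\sigma$ is connected and contains $v_{i-1}$ and $v_i$, the degrees at these two joints have parity $j$, and all other degrees are even. Associate with $B_i$ the vector
\begin{equation*}
a_i:=(\omega_i,\ \ell_i,\ p(O_i),\ \alpha^0_i,\ \alpha^1_i)\in\mathbb{R}^5 .
\end{equation*}
Split $1,\dots,q$ greedily into maximal intervals, each of which is a single link or has weight at most $\theta\Omega$. Two consecutive intervals together weigh more than $\theta\Omega$, so there are at most $2/\theta+1\le3/\theta$ intervals. In an interval with a single link, put $\lambda_i=1$. In any other interval $I$, Carath\'eodory's theorem for cones gives $\lambda_i\ge0$, at most five of them nonzero, with
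\begin{equation}\label{eq:cara}
\sum_{i\in I}\lambda_ia_i=\sum_{i\in I}a_i .
\end{equation}
The first two coordinates show that the weight and $\val$ are preserved.

Let $\tau\le2$ be an optimal walk for $(c',p')$, and let $\tau_i$ be its restriction to $B_i$. The degrees of the $\tau_i$ at their joints all have the same parity $j$. Every component of the support of $\tau_i$ contains a joint, because the depot is not an inner vertex. Call $B_i$ \emph{crossed} if $\tau_i$ connects its two joints. Then $\tau_i$ is one of the vectors $\sigma$ above, so $\tau$ pays at least $\lambda_i\alpha_i^j$ on $E(B_i)$ and $O_i$. If some link is not crossed, let $B_f$ and $B_g$ be the first and the last such link. For $f<i<g$, no vertex of $B_i$ is connected to the depot in $\tau$, so $\tau$ pays exactly $\lambda_ip(O_i)$ there.

Call an interval exceptional if it contains $f$ or $g$. Any other interval consists only of crossed links or only of unvisited links. In the intervals of crossed links, replace each $\tau_i$ by a vector attaining $\alpha_i^j$. This preserves the parities and the connections between joints. So the result is a walk $\tau^*$, and the visited vertices change only at non-joint vertices of the replaced links.

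Compare the $(c,p)$-cost of $\tau^*$ with the $(c',p')$-cost of $\tau$. They agree outside the chain. By~\eqref{eq:cara}, the former is no larger on each non-exceptional interval. They agree on an exceptional interval with a single link. On any other exceptional interval, $\tau^*$ pays at most $2\theta\Omega$. As there are at most two exceptional intervals, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:block}
Let $b\ge1$, $0<\gamma\le1$ and $k_0:=1+\lceil b\,(372\,b^3/\gamma)^b\rceil$. If $H$ is a block whose bonds have at most $b$ edges and $(y,x)\in C^H_{k_0}$, then $(y-\gamma,x+\gamma)\in W^H$.
\end{lemma}
\begin{proof}
Fix $c,p\ge0$ and let $\omega:=c(E(H))+p(V(H))$. By~\eqref{eq:dual}, we must show that $\opt(c,p)\le\val(c,p)+\gamma\omega$. Put $\theta:=\gamma/(4b)$ and $\mu:=3b^2$. A vertex of a subgraph is a \emph{boundary vertex} if it is the depot or is incident with an edge of $H$ outside the subgraph.

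We modify $(c,p)$ in $b$ rounds, leaving the graph unchanged. After $j$ rounds we have a set of \emph{fixed} edges and a family $\mathcal{B}_j$ of edge-disjoint subgraphs, and the current lengths vanish on all other edges. Each member of $\mathcal{B}_j$ is a block with at most $1+2bj$ boundary vertices whose bonds have at most $b-j$ edges. Initially, $\mathcal{B}_0=\{H\}$ and no edge is fixed.

Let $j<b$ and $B\in\mathcal{B}_j$. Choose a largest bond $K$ of $B$ and fix its edges. Let $X$ consist of the boundary vertices of $B$ and the ends of the edges of $K$, so that $|X|\le1+2b(j+1)\le\mu$. Form the forest $\Phi$ whose nodes are the maximal blocks of $B-K$, the cutvertices of $B-K$ and the vertices of $X$, each block being adjacent to those of these vertices that it contains.

Every node of degree at most one in $\Phi$ belongs to $X$. Indeed, a cutvertex has degree at least two, and a block of degree at most one would make $B$ disconnected or give it a cutvertex. Hence $\Phi$ has at most $\mu$ nodes of degree at least three, and every degree is at most $|X|$. The boundary vertices of a block of $B-K$ are among its neighbours in $\Phi$. Together with Lemma~\ref{lem:delete}, this shows that every such block is eligible for $\mathcal{B}_{j+1}$.

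Call a node \emph{special} if it belongs to $X$ or has degree at least three. The special nodes split $\Phi$ into at most $2\mu$ paths. The non-special blocks on one such path, if there are any, form a chain of $H$. Apply Lemma~\ref{lem:chain} to each of these chains. Put into $\mathcal{B}_{j+1}$ the special blocks and the links with a nonzero multiplier. The block $B$ contributes at most $\mu+30\mu/\theta\le372\,b^3/\gamma$ members.

The chains treated in one round have no edges or inner vertices in common. So a round preserves $\omega$ and $\val$, and decreases $\opt$ by at most $4\theta\omega$. Every block has a bond, so $\mathcal{B}_b$ is empty. The final lengths $c'$ therefore vanish outside the fixed edges, of which there are at most $k_0-1$.

Let $F$ be the set of edges that are not fixed. Since $H$ is connected, $H/F$ has at most $k_0$ vertices, and the contracted point belongs to $W$. By Lemma~\ref{lem:basic}~iii), its random walk extends to $H$ at no additional $c'$-length. Thus the final vectors satisfy $\opt(c',p')\le\val(c',p')$, and
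\begin{equation*}
\opt(c,p)\le\opt(c',p')+4b\theta\omega\le\val(c,p)+\gamma\omega .\qedhere
\end{equation*}
\end{proof}

A small loss in the vertex values can be exchanged for a small increase in the edge values.

\begin{lemma}\label{lem:raise}
Let $H$ be connected, let $(y,x)$ be a point and let $\sigma>0$. If $(y-\sigma^2,x)\in W^H$, then $(y,x+10\sigma)\in W^H$.
\end{lemma}
\begin{proof}
Let $T$ be a spanning tree. If $\sigma>1$, the doubled tree proves the claim. Otherwise, let $\tau$ be a random walk for $(y-\sigma^2,x)$, and follow an Euler tour of the doubled tree from $u_0:=d$. Let $u_1,u_2,\dots$ be the other vertices of value greater than $1-\sigma$, in order of first appearance. Let $R_i$ be the part of the tour between the first appearances of $u_{i-1}$ and $u_i$. For every $i$ such that $\tau$ misses $u_i$, add two copies of $R_i$. The result is a walk that visits every $u_i$. Each $u_i$ is missed with probability at most $2\sigma$, and the $R_i$ together use an edge at most twice. So the expected use of an edge grows by at most $8\sigma$.

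Independently, with probability $\sigma$, add the doubled tree. This adds at most $2\sigma$ to each edge. A vertex with $y_v\le1-\sigma$ is now missed with probability at most $(1-\sigma)(1-y_v+\sigma^2)\le1-y_v$.
\end{proof}

It remains to combine the blocks. A cutvertex may have to be visited more often than its own value requires, in order to serve the vertices behind it. We assign to it the visiting probability that small contractions force, rounded to one of boundedly many levels. For $0<t\le1$, the set $tW$ corresponds to experiments that produce a walk with probability $t$, and otherwise visit nothing, not even the depot.

\begin{theorem}\label{thm:bonds}
For all $b\ge1$ and $\eta>0$ there is a $k$ with the following property. If $H$ is connected, its bonds have at most $b$ edges and $(y,x)\in C^H_k$, then $(y,x+\eta)\in W^H$.
\end{theorem}
\begin{proof}
Let $h:=\lceil(16/\eta)^2\rceil$ and $\gamma:=1/h$. Take $k_0$ from Lemma~\ref{lem:block}, and let $k:=k_0^h$. For a vertex $u$, let $H_u$ be the subgraph induced by the vertices all of whose paths to $d$ contain $u$. We regard $u$ as the depot of $H_u$. For $1\le j\le h$, call $u$ \emph{$j$-good} if, for every contraction of $H_u$ with at most $k_0^j$ classes, the contracted restriction of $(y,x)$ belongs to $j\gamma W$.

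By hypothesis, $d$ is $h$-good. If $u$ is $j$-good, then so is every vertex $u'$ of $H_u$, because a contraction of $H_{u'}$ extends to $H_u$ by adding the remaining vertices to the class of $u'$. Hence there is a least $j(u)$ for which $u$ is $j(u)$-good. Put $t_u:=j(u)\gamma$. Then $t_{u'}\le t_u$ for $u'$ in $H_u$, and the contraction with one class gives $y_u\le t_u$.

Let $B$ be a maximal block of $H$, and take as its depot the vertex $v$ of $B$ closest to $d$. We claim that
\begin{equation}\label{eq:levels}
\frac1{t_v}\big((t_u-\gamma)_{u\in V(B)},\ x|_{E(B)}\big)\in C^B_{k_0}.
\end{equation}
Let $\cP$ be a contraction of $B$ with at most $k_0$ classes. In each class $S$ not containing $v$, choose a vertex $u=u(S)$ with largest $t_u$. If $j(u)\ge2$, then $u$ is not $(j(u)-1)$-good. In that case choose a contraction $\cP_S$ of $H_u$, with at most $k_0^{j(u)-1}\le k_0^{j(v)-1}$ classes, whose point lies outside $(t_u-\gamma)W$.

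Combine these into a contraction of $H_v$. The class of $u(S)$ in $\cP_S$ is merged with $S$, and the other classes of $\cP_S$ are kept. Every remaining vertex joins the class of the vertex of $B$ at which it is attached. There are at most $k_0^{j(v)}$ classes, so the contracted point is in $t_vW$. Fix an experiment that certifies this.

The contracted graph is $B[\cP]$ with each $H_u[\cP_S]$ attached at the single vertex $S$. Whenever the walk visits $S$, its restriction to $H_u[\cP_S]$ is a walk with depot $S$. Suppose that $S$ were visited with probability at most $t_u-\gamma$. These restrictions, padded with the zero walk, would then put the point of $\cP_S$ in $(t_u-\gamma)W$, a contradiction. So $S$ is visited with probability at least $t_u-\gamma$. This is trivial when $j(u)=1$, and the class of $v$ is visited with probability $t_v$. Restricting the experiment to $B[\cP]$ proves~\eqref{eq:levels}.

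Apply Lemma~\ref{lem:block} to~\eqref{eq:levels}, and then Lemma~\ref{lem:raise} with $\sigma^2=2\gamma/t_v\ge\gamma/t_v+\gamma$. We obtain a random walk $\tau_B$ in $B$, with depot $v$, such that
\begin{equation*}
t_v\Pr[u\in V(\tau_B)]\ge t_u\quad\forall u\in V(B),\qquad t_v\,\mathbb{E}[\tau_B]\le x+\gamma+10\sqrt{2\gamma}\le x+\eta\quad\text{on } E(B).
\end{equation*}
Process the blocks in order away from $d$. When $B$ is reached, the walk built so far visits $v$ with some probability $q\ge t_v$. If it does visit $v$, add an independent copy of $\tau_B$ with probability $t_v/q$. In the end, every vertex $u$ is visited with probability at least $t_u\ge y_u$, and the expected walk is at most $x+\eta$.
\end{proof}

\section{Shrinking Minor-Free Graphs}\label{sec:minor}

We now show that contracting a small fraction of the edges of a minor-free graph destroys all its large bonds. We use two published results.
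\begin{enumerate}[(A)]
\item \citet{DHK11}: for each $r$ there is a $\kappa$ such that, for every $a\ge1$, the edges of a graph with no $K_r$ minor can be partitioned in polynomial time into $a+1$ sets, and contracting any one of these sets gives treewidth at most $\kappa a$.
\item \citet{DS20}: for all $w$ and $a$ there is a $g$ such that every graph of treewidth at most $w$ has a random vertex set that contains each vertex with probability at most $1/a$, and whose deletion leaves treedepth at most $g$.
\end{enumerate}
Recall that the empty graph has treedepth $0$, and that the treedepth of a graph is the largest treedepth of a component. For a connected graph, it is one more than the least treedepth left by deleting a vertex.

We apply (B) to the intersection graph of a family of cycles. The link with bonds is the following form of the bound on circuits in matroids of bounded depth of \citet{KKLM17}. Call a set \emph{even} for a family $\mathcal{C}$ if it meets every member of $\mathcal{C}$ in an even number of elements.

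\begin{lemma}\label{lem:depth}
If the intersection graph of $\mathcal{C}$ has treedepth at most $g$, then every minimal nonempty even set $K$ has at most $2^g$ elements.
\end{lemma}
\begin{proof}
If an element of $K$ lies in no member, then $|K|=1$. This covers $g=0$. Otherwise, by minimality, $K$ is covered by one component of the intersection graph, and we discard the others. Choose a member $C$ whose deletion lowers the treedepth. The set $K$ is a disjoint union of minimal nonempty even sets for $\mathcal{C}-\{C\}$, each of size at most $2^{g-1}$ by induction. Either one of them, or the union of two of them, meets $C$ evenly. By minimality, that set is $K$.
\end{proof}

The next proof builds a generating set of the cycle space in which an edge is unlikely to be used many times. Sparse cycle bases of related classes of graphs were obtained by \citet{MMY26} and \citet{GG26}. We also need the intersection graph to have bounded treewidth, and we give a direct construction.

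\begin{lemma}\label{lem:tw}
For all $w$ and $\eta>0$ there is a $b$ such that every graph $H$ of treewidth less than $w$ has a random edge set $F$ that meets every bond with more than $b$ edges and contains each edge with probability at most $\eta$.
\end{lemma}
\begin{proof}
The branchwidth of $H$ is at most $w$. So there is a rooted binary tree whose leaves are the edges of $H$, with the following property. If $E_s$ is the set of edges below a node $s$, then the set $\partial_s$ of vertices incident with both $E_s$ and $E(H)-E_s$ has at most $w$ elements.

Going up the tree, we build forests $P_s\subset E_s$ whose vertices of degree one lie in $\partial_s$. Cutting $P_s$ at $\partial_s$ and at its vertices of degree at least three splits it into at most $2w$ paths, its \emph{segments}. At a leaf $s$, the forest consists of the edge of $E_s$ if both its ends are in $\partial_s$, and is empty otherwise. At a node $s$ with children $s'$ and $s''$, start with $Q=P_{s'}\cup P_{s''}$, which consists of at most $4w$ segments. Their interior vertices have degree two in $Q$ and lie outside $\partial_s$, so every cycle of $Q$ is a union of segments. While $Q$ has a cycle, choose one, \emph{record} it at $s$, and delete from $Q$ one of its segments, chosen uniformly at random. Then repeatedly delete vertices of degree one outside $\partial_s$. What remains is $P_s$. At most $4w$ cycles are recorded at $s$.

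The recorded cycles generate the cycle space over $GF(2)$. To see this, we show by induction that any $Z\subset E_s$ whose odd vertices lie in $\partial_s$ can be turned into a subset of $P_s$ by adding recorded cycles. This is clear at the leaves. At an inner node, the hypothesis applies to $Z\cap E_{s'}$ and to $Z\cap E_{s''}$, so we may assume that $Z\subset Q$. Then $Z$ is a union of segments. Whenever a segment of $Z$ is deleted, add to $Z$ the cycle just recorded. The edges removed in the last step are not in $Z$, by parity. At the root, $\partial_s$ and $P_s$ are empty, which proves the assertion.

Each time an edge lies on a recorded cycle, it is deleted for good with probability at least $1/(4w)$. Choose $M\ge1$ with $(1-1/(4w))^M\le\eta/2$. Let $F_1$ be the set of edges that lie on more than $M$ recorded cycles. Then $\Pr[e\in F_1]\le\eta/2$.

Let $\Gamma$ be the graph on the recorded cycles in which two cycles are adjacent if they share an edge outside $F_1$. Give each node $s$ a bag containing the cycles recorded at $s$ and the cycles recorded above $s$ that meet $E_s-F_1$. A cycle of the second kind contains a whole segment of $P_s$ that has an edge outside $F_1$. Such a segment lies on at most $M$ recorded cycles, so a bag has at most $4w+2wM$ elements. The bags that contain a given cycle form a subtree. Two cycles that share $e\notin F_1$ both lie in the bag of the leaf $e$. Hence $\Gamma$ has treewidth less than $4w+2wM$.

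By (B), there is a random set $X$ of recorded cycles that contains each one with probability at most $\eta/(2M)$, and such that $\Gamma-X$ has treedepth at most some $g=g(w,\eta)$. Let $F$ be the union of $F_1$ and the cycles of $X$. Then $\Pr[e\in F]\le\eta$.

The bonds of $H$ are the minimal nonempty edge sets that meet every cycle evenly, or equivalently every recorded cycle. So a bond that avoids $F$ is a minimal nonempty even set for the family of sets $C-F$, where $C$ is a recorded cycle not in $X$. The intersection graph of this family is a subgraph of $\Gamma-X$. By Lemma~\ref{lem:depth}, we can take $b=2^g$.
\end{proof}

\begin{lemma}\label{lem:minor}
Lemma~\ref{lem:tw} also holds for graphs $H$ with no $K_r$ minor, with $b$ depending only on $r$ and $\eta$. Moreover, for fixed $r$ and $\eta$ and given lengths $c\ge0$, a set $F$ with $c(F)\le\eta\,c(E(H))$ that meets every bond with more than $b$ edges can be found in polynomial time.
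\end{lemma}
\begin{proof}
Apply (A) with $a=\lceil2/\eta\rceil$, treating parallel edges alike. Choose one of the sets, $F_0$, uniformly at random, and add to it the set given by Lemma~\ref{lem:tw} for $H/F_0$ and $\eta/2$.

For the algorithm, choose the shortest $F_0$. Add a shortest edge set of $H/F_0$ that meets all its bonds with more than $b$ edges. Its length is at most the expected length of the random set. This condition on an edge set is expressible in monadic second-order logic, and the treewidth is bounded. So a shortest such set is found in polynomial time by \citet{ALS91}.
\end{proof}

We obtain an additive version of the main theorem, which needs no condition on the vertex values.

\begin{theorem}\label{thm:add}
For all $r$ and $\eta>0$ there is a $k$ with the following property. If $H$ is connected, has no $K_r$ minor and $(y,x)\in C^H_k$, then $(y,x+\eta)\in W^H$.
\end{theorem}
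\begin{proof}
Take $b$ and a random $F$ from Lemma~\ref{lem:minor} for $\eta/3$, and take $k$ from Theorem~\ref{thm:bonds} for $b$ and $\eta/3$. For every outcome of $F$, the contracted point belongs to $C^{H/F}_k$. So there is a random walk in $H/F$ that visits each class often enough and has expectation at most $x+\eta/3$. Extend it to $H$ by Lemma~\ref{lem:basic}~iii). This adds at most $2\eta/3$ to the expected use of each edge.
\end{proof}

\section{Nearly Safe Shrinking and Separation}\label{sec:main}

An additive error on every edge is too weak when the support graph has many edges of small value. We avoid this by rerouting into a short subgraph. \citet{BLW17} proved that every connected graph with no $K_r$ minor and with positive lengths has a spanning subgraph that preserves all distances within a factor $1+\varepsilon$, and whose length is at most a constant, depending on $r$ and $\varepsilon$, times that of a minimum spanning tree. This \emph{light spanner} is constructed in polynomial time. In applications of the next theorem, $G$ is the support graph.

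\begin{theorem}[Shrinking to constant size]\label{thm:main}
For all $r$, $\varepsilon>0$ and $\beta>0$ there is a $k$ with the following property. Let $G$ have no $K_r$ minor, and let $(y,x)$ be a point with $y_v\ge\beta$ for all $v\in V$. Then
\begin{equation*}
(y,x)\in L^G_k\quad\Longrightarrow\quad(y,(1+\varepsilon)x)\in W^G .
\end{equation*}
Consequently, there is a partition $\cP$ of $V$ into at most $k$ classes such that
\begin{equation*}
\rho\big((y,x)[\cP]\big)\ \le\ \rho(y,x)\ \le\ (1+\varepsilon)\,\rho\big((y,x)[\cP]\big).
\end{equation*}
\end{theorem}
\begin{proof}
Let $\Lambda$ be the constant of the light spanner for stretch $1+\varepsilon/2$. Put $\eta:=\varepsilon\beta/(2\Lambda)$, and take $k\ge2$ from Theorem~\ref{thm:add}. Let $(y,x)\in L^G_k$, and fix $c>0$ and $p\ge0$. By Lemma~\ref{lem:basic}~iv), $G$ has a spanning tree of length at most $c\cdot x/\beta$. So the light spanner $H$ has length at most $\Lambda\,c\cdot x/\beta$. Reroute each edge outside $H$ along a shortest path of $H$, and call the result $x'$. Then
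\begin{equation}\label{eq:spanner}
c\cdot x'+\eta\,c(E(H))\le(1+\varepsilon)\,c\cdot x .
\end{equation}
By Lemma~\ref{lem:basic}, $(y,x')\in L^H_k\subset C^H_k$. Theorem~\ref{thm:add} gives $(y,x'+\eta)\in W^H$. With~\eqref{eq:spanner}, this yields $\opt(c,p)\le(1+\varepsilon)\,c\cdot x+p\cdot(1-y)$, and~\eqref{eq:dual} proves the implication.

For the last statement, let $\cP$ maximize $\rho^*:=\rho((y,x)[\cP])$ among the partitions with at most $k$ classes. Shrinking cannot increase $\rho$. If $\rho^*$ is finite, then $(y,\rho^*x)\in L^G_k$, and we apply the implication to this point.
\end{proof}

In particular, under these hypotheses, every point with $\rho(y,x)>1+\varepsilon$ can be shrunk safely to a constant number of vertices. There are exponentially many partitions into $k$ classes, but a graph with small bonds has only polynomially many contractions with $k$ classes. This gives an algorithm.

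\begin{theorem}\label{thm:alg}
For fixed $r$, $\varepsilon>0$ and $\beta>0$ there are a constant $k$ and a polynomial-time algorithm for the following task. Given a graph $G$ with no $K_r$ minor and a rational point with $y\ge\beta$ and $\rho(y,x)>1+\varepsilon$, find a partition $\cP$ into at most $k$ classes such that $(y,x)[\cP]\notin W$.
\end{theorem}
\begin{proof}
If an SEC is violated, minimum cut computations give a partition into two classes. Assume otherwise. Choose a rational $\varepsilon'>0$ with $(1+\varepsilon')^2\le1+\varepsilon$, and let $k'$ and $\eta$ be the constants in the proof of Theorem~\ref{thm:main} for $\varepsilon'$. By that theorem, $(y,(1+\varepsilon')x)$ lies outside $L_{k'}$, and hence outside $N_{k'}$. Lemma~\ref{lem:sep} gives $c,p\ge0$ with
\begin{equation}\label{eq:viol}
\opt(c,p)>(1+\varepsilon')\,c\cdot x+p\cdot(1-y).
\end{equation}
Both sides can be computed, so we can increase $c$ slightly and assume that $c>0$. Build $H$ and $x'$ as above, so that~\eqref{eq:spanner} holds with $\varepsilon'$. Use Lemma~\ref{lem:minor} to find $F$ with $c(F)\le(\eta/3)\,c(E(H))$ such that the bonds of $H/F$ have at most $b$ edges. Take $k$ from Theorem~\ref{thm:bonds} for $b$ and $\eta/3$.

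Suppose that $(y,x')$, contracted along $F$, belonged to $C^{H/F}_k$. Then Theorem~\ref{thm:bonds} and Lemma~\ref{lem:basic}~iii) would give $\opt(c,p)\le c\cdot x'+\eta\,c(E(H))+p\cdot(1-y)$, contradicting~\eqref{eq:viol}. So some contraction of $H/F$ with at most $k$ classes gives a point outside $W$.

The graph obtained by such a contraction has at most $b(k-1)$ edges, since the fundamental bonds of a spanning tree cover all its edges. These edges determine the contraction. We enumerate them, and test each candidate by a linear program of constant size. This yields a partition $\cP$ of $V$ with $(y,x')[\cP]\notin W$. By Lemma~\ref{lem:basic}~ii), $(y,x)[\cP]\notin W$.
\end{proof}

The structural hypothesis can be placed on the lengths instead of the support graph.

\begin{corollary}\label{cor:tsp}
For all $r$ and $\varepsilon>0$ there is a $k$ with the following property. Let the lengths $c$ of a complete graph be either the shortest path distances of a weighted graph with no $K_r$ minor on the same vertex set, or the distances between points of the Euclidean plane. Then the optimal TSP tour has length at most
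$(1+\varepsilon)\min\{c\cdot x:\ (1,x)\in L_k\}$.
\end{corollary}
\begin{proof}
By the triangle inequality, it is enough to find a walk of this length that visits every vertex. In the first case, reroute $x$ along shortest paths of the underlying graph and apply Theorem~\ref{thm:main}.

In the second case, there is a straight-line spanner of stretch $1+\varepsilon/2$ whose length is at most a constant $\Lambda(\varepsilon)$ times that of a minimum spanning tree, see \citet{NS07}. By Lemma~\ref{lem:basic}~iv), its length is at most $\Lambda\,c\cdot x$. Make the union of its segments a plane graph $H$ by adding vertices of value zero at the crossings. Reroute $x$ along shortest paths of $H$, and apply Theorem~\ref{thm:add} with $r=5$ and $\eta=\varepsilon/(2\Lambda)$.
\end{proof}

Since $N_k\subset L_k$, the same guarantee holds for $N_k$, over which one can optimize in polynomial time.

\section{Small Vertex Values in Planar Graphs}\label{sec:planar}

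When unvisited vertices are charged a penalty, the vertices of very small value can be given up at little cost. However, the edges at those vertices may still be needed, and rerouting them one at a time does not lead to a short subgraph. In planar graphs they can be rerouted all at once, provided that we work with $N_k$. We use two more published results.
\begin{enumerate}[(A)]
\setcounter{enumi}{2}
\item \citet{OS81}: in a plane graph with edge capacities, demands between vertices of the outer face can be routed as a fractional multicommodity flow if and only if the capacity of every cut is at least the demand across it.
\item \citet{Klein06}: for every $\varepsilon>0$, planar graph with lengths, and vertex set $S$, there is a subgraph that preserves the distances between vertices of $S$ within a factor $1+\varepsilon$, and whose length is at most a constant, depending on $\varepsilon$, times that of a shortest tree containing $S$.
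\end{enumerate}

\begin{lemma}\label{lem:disc}
For every $\varepsilon>0$ there is a $\Lambda$ with the following property. Let $D$ be a connected plane graph whose outer face is bounded by a cycle $Z$, with lengths $c>0$ and capacities $x\ge0$. There are a connected subgraph $D'\supset Z$ of length at most $\Lambda\,c(Z)$ and capacities $x'$ supported on $D'$ such that $c\cdot x'\le(1+\varepsilon)\,c\cdot x$, and every demand between vertices of $Z$ that can be routed in $x$ can be routed in $x'$.
\end{lemma}
\begin{proof}
For $I\subset V(Z)$, let $f(I):=\min\{x(\delta(S)):S\cap V(Z)=I\}$. This function is symmetric and submodular, and $f(\emptyset)=0$. Every cut is a disjoint union of bonds, and each side of a bond of $D$ meets $Z$ in an arc, possibly empty or full. Hence, by (C), a demand $z$ can be routed in $x$ if and only if $z(\delta(I))\le f(I)$ for all arcs $I$ of $Z$.

We find a demand $z^*$ for which all these inequalities are tight, by the inversion used for circular metrics in \citet{BD92}. For distinct vertices $u,v$ of $Z$, take the clockwise arc from $u$ to $v$. Let $I$ be this arc without $v$, and let $J$ be this arc without $u$. Every real function $z$ on pairs satisfies
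\begin{equation}\label{eq:circ}
2z_{uv}=z(\delta(I))+z(\delta(J))-z(\delta(I\cup J))-z(\delta(I\cap J)).
\end{equation}
So the linear map from $z$ to its values on the proper nonempty arcs, taken up to complementation, is injective. Both spaces have dimension $\binom{|V(Z)|}{2}$. Hence there is a $z^*$ with $z^*(\delta(I))=f(I)$ for all arcs. By~\eqref{eq:circ} and submodularity, $z^*\ge0$.

The demand $z^*$ can be routed in $x$, so routing it along shortest paths costs at most $c\cdot x$. Add $Z$ to the subgraph given by (D) for $S=V(Z)$, and let $D'$ be the component containing $Z$. Route $z^*$ along shortest paths of $D'$, and let $x'$ be the resulting load. Then $c\cdot x'\le(1+\varepsilon)\,c\cdot x$. Since $x'$ routes $z^*$, every cut that meets $Z$ in an arc $I$ has $x'$-capacity at least $f(I)$. The routing criterion, applied to $x'$, finishes the proof.
\end{proof}

\begin{theorem}\label{thm:planar}
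For all $\varepsilon>0$ and $\beta>0$ there is a $k$ with the following property. If $G$ is planar, $(y,x)\in N^G_k$ and $U=\{v:y_v\ge\beta\}$, then $(y^U,(1+\varepsilon)x)\in W^G$.
\end{theorem}
\begin{proof}
Take $\Lambda$ from Lemma~\ref{lem:disc} for $\varepsilon/2$, and take $k\ge2$ from Theorem~\ref{thm:add} for $r=5$ and $\eta:=\varepsilon\beta/(4\Lambda)$. Fix $c>0$ and $p\ge0$. By Lemma~\ref{lem:basic}, there is a tree $T$ containing $U$ and $d$ with $c(T)\le c\cdot x/\beta$. We may assume that $T$ has an edge and, discarding other components, that $G$ is connected.

Cut the plane open along $T$. Each edge of $T$ is duplicated, and each vertex of $T$ is split into as many copies as its degree in $T$. Taking the new face as the outer face, we obtain a plane graph $D$ bounded by a cycle $Z$ of length $2c(T)$. Give the edges of $Z$ capacity zero and the other edges capacity $x$, and apply Lemma~\ref{lem:disc}. Glue the tree together again, and let $H\supset T$ be the image of $D'$. Let $x''$ be the image of $x'$ plus the restriction of $x$ to $T$. Then $c\cdot x''\le(1+\varepsilon/2)\,c\cdot x$ and $c(E(H))\le2\Lambda\,c\cdot x/\beta$.

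We claim that $(y^U,x'')\in N^H_k$. Let $U'\subset U$ have at most $k$ vertices, and take a random walk for $(y^{U'},x)$. Traverse it as an Euler tour, and cut it at every visit to $T$. Each piece is an edge of $T$, or corresponds to a route in $D$ between two vertices of $Z$ that uses no edge of $Z$. Discard the pieces whose two ends in $D$ coincide. The expected numbers of the other pieces of the second kind form a demand that is routed in $x$, and so it can be routed in $x'$. Replace each such piece by a random path between its ends, drawn from this routing. The result is a random walk in $H$ with expectation at most $x''$. It visits every vertex of $T$ that the original walk visits. This proves the claim.

Theorem~\ref{thm:add} now gives $(y^U,x''+\eta)\in W^H$. Hence $\opt(c,p)\le(1+\varepsilon)\,c\cdot x+p\cdot(1-y^U)$, and~\eqref{eq:dual} applies.
\end{proof}

For metric lengths, $\opt(c,p)$ is the least length plus penalty of a cycle through the depot, where cycles with one or two vertices are allowed.

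\begin{corollary}\label{cor:pc}
For every $\varepsilon>0$ there is a $k$ with the following property. Let the lengths $c$ of a complete graph be either distances in a weighted planar graph or distances in the Euclidean plane, and let $p\ge0$. Then
\begin{equation*}
\opt(c,p)\le(1+\varepsilon)\min\{c\cdot x+p\cdot(1-y):\ (y,x)\in N_k\}.
\end{equation*}
\end{corollary}
\begin{proof}
Reroute $x$ into the planar graph, or into the plane graph formed by all the segments between the points, giving the new vertices value zero. This preserves $c\cdot x$ and membership in $N_k$. Apply Theorem~\ref{thm:planar} with $\beta=\varepsilon/(1+\varepsilon)$. For $v\notin U$ we have $1\le(1+\varepsilon)(1-y_v)$, so $p\cdot(1-y^U)\le(1+\varepsilon)\,p\cdot(1-y)$.
\end{proof}

\section{Discussion}\label{sec:disc}

The number $k$ in Theorem~\ref{thm:main} must depend on each of $\varepsilon$, $\beta$ and $r$. This remains true if $L_k$ is replaced by the stronger closure $N_k$.

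\begin{theorem}\label{thm:lower}
For every $k\ge2$ there are points $(y,x)\in N^G_k$ of each of the following kinds:
\begin{enumerate}[i)]
\item $G$ is planar, $y=1$ and $\rho(y,x)\ge1+1/(3k+6)$;
\item $G$ is planar, $y\ge2/k$ and $\rho(y,x)\ge25/24$;
\item $y=1$ and $\rho(y,x)\ge760/759$.
\end{enumerate}
\end{theorem}
\begin{proof}
i) Let $q\in\{k+1,k+2\}$ be odd. Join $d$ to another vertex by $q$ internally disjoint paths with three edges each, and let $x=1$. Any $k$ vertices avoid the interior of some path, and the other $q-1$ paths form a walk. So the point is in $N_k$. In a walk, the multiplicities along one path have the same parity. As $q$ is odd, this parity is even on some path. If all vertices are visited, at least four edges are used on that path and at least three on each of the others. Hence $\rho\ge(3q+1)/(3q)$.

The other two examples use a hexagon with vertices $1,\dots,6$ in cyclic order, attached to the rest of the graph only at the \emph{port pairs} $\{1,2\}$ and $\{4,5\}$. There is a Hamiltonian path of the hexagon between the two ports of each pair, and none between ports of different pairs.

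ii) Take $d$, a vertex $s$ and $2k$ hexagons. In each hexagon, join $1$ and $2$ to $d$, and join $4$ and $5$ to $s$. The two Hamiltonian paths of hexagon $i$ extend to a cycle $A_i$ through $d$ and a cycle $A'_i$ through $s$. Let $x=\frac1k\sum_i(A_i+A'_i)$, $y_d=y_s=1$, and $y_v=2/k$ elsewhere. Given $k$ vertices, choose $k$ hexagons that avoid them, and use the cycle $d,2,3,4,s,5,6,1$ in a uniformly random one of these. In each of the other hexagons, add $A_i$ or $A'_i$ on two disjoint events of probability $1/k$. This shows that the point is in $N_k$.

Give length $1$ to the hexagon edges and $7/2$ to the others, so that $c\cdot x=48$. Cut a walk at its visits to $d$ and $s$. A piece that visits $j\le6$ hexagon vertices has integer length at least $7+(j-1)\ge2j$, and its length equals $2j$ only if it follows a Hamiltonian path. So a piece between $d$ and $s$ has length at least $2j+1$, and a walk that visits $s$ has at least two such pieces. If $(y,\rho x)\in W$, then the walk always visits $s$ and visits at least $24$ hexagon vertices in expectation. Hence $48\rho\ge50$.

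iii) Let $\Gamma$ be an $18$-regular graph on $n$ vertices, with girth greater than $k$ and no independent set of more than $n/3$ vertices. The non-bipartite Ramanujan graphs of \citet{LPS88} provide such graphs, since Hoffman's bound gives an independence ratio of at most $2\sqrt{17}/(18+2\sqrt{17})<1/3$. Take a depot and one hexagon for each of the $9n$ edges of $\Gamma$, and assign one port pair to each end of the edge. For each vertex $u$ of $\Gamma$, add $19$ new edges to form a cycle $A_u$ through $d$ that follows the Hamiltonian path between the ports of $u$ in each of its $18$ hexagons. Let $x=\frac12\sum_uA_u$ and $y=1$.

The hexagons that contain $k$ given vertices correspond to a forest of $\Gamma$. Colour the vertices of $\Gamma$ with two colours, properly on this forest. Choose a colour at random, and add up the cycles $A_u$ of that colour. This shows that the point is in $N_k$.

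Give length $1$ to the hexagon edges, $2$ to the edges between hexagons and $5/4$ to the edges at $d$. Then $c\cdot x=63n+n/4$. Let $\tau$ be a walk that visits all the vertices and has degree $2a$ at $d$. Its length is
\begin{equation*}
\frac a2+\sum_{S}\big(\tau(E(S))+\tau(\delta(S))\big),
\end{equation*}
where $S$ ranges over the vertex sets of the hexagons and $E(S)$ is the set of edges inside $S$. A hexagon that is entered $j\ge1$ times contributes at least $(6-j)+2j\ge7$, with equality only if it is traversed once, along a Hamiltonian path. If $\nu$ hexagons fail to be traversed in this way, then $c\cdot\tau\ge63n+\nu+a/2$.

Mark the ends in $\Gamma$ of these $\nu$ hexagons. Suppose that $u$ is unmarked and that one of its hexagons is traversed between the ports of $u$. Each port has only one edge leaving its hexagon, so the walk follows all of $A_u$, including its two edges at $d$. There are at most $a$ such vertices $u$. Together with the marked vertices, they cover all the edges of $\Gamma$. Hence $2\nu+a\ge2n/3$, and $\rho\ge(63+1/3)/(63+1/4)=760/759$.
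\end{proof}

Our upper bounds on $k$ are much larger than these lower bounds. For planar graphs, the face boundaries can replace the recorded cycles in Lemma~\ref{lem:tw}. Each edge lies on at most two of them, and their intersection graph is planar. For planar graphs, \citet{DS20} prove (B) with $g=O(a^3\log a)$. Even then, the resulting $k$ is doubly exponential in a polynomial in $1/(\varepsilon\beta)$. The algorithm of Theorem~\ref{thm:alg} is therefore not a practical procedure, and we have carried out no computational experiments.

\section{Conclusions and Future Work}

For cycle problems with a depot, we have shown that a minor-free support graph whose vertex values are bounded away from zero can be shrunk to a constant number of vertices, while its infeasibility factor is divided by at most $1+\varepsilon$. This covers all the valid inequalities of the closed walk polyhedron at once, and it gives a worst-case guarantee for local cuts in minor-free metrics and in the Euclidean plane.

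Three questions remain open. The first is whether $k$ can be polynomial in $1/\varepsilon$ for the planar TSP. The second is whether Theorem~\ref{thm:planar} extends to minor-free graphs, where the Okamura--Seymour theorem is not available. The third is whether a nearly safe shrinking can be obtained from local rules that are as cheap to check as the exactly safe ones.

\end{document}
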